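# Global Predictor Dynamics and Near-Optimal Recovery in Positive Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive quadratic network $f_U(x)=x^\top UU^\top x$ is trained on $n$ Gaussian inputs labelled by a rank-$r$ matrix $Q_\star\succeq0$ with condition number $\kappa$. Cheng (2026) proved end-to-end recovery from a spectral initializer, using an oracle step size and on the order of $r^2d^8\|Q_\star\|_F^2/(\delta\lambda_r^2)$ samples, where $\delta$ is the failure probability. We prove that
$$
n\ge dr\,\operatorname{polylog}(d\kappa/\delta)
$$
samples suffice, with no spectral initializer and no oracle step size.

Ordinary gradient flow and gradient descent on a width-$d$ factor, started at a multiple of the identity that is not small, satisfy $\|Q(t)-Q_\star\|_F\le\sqrt r\operatorname{polylog}/t$ at all times. Once an observable test is passed, the factor may be truncated to width $r$, and the same dynamics then converge at rate $e^{-3\lambda_rt}$. The proof combines exact triangular coordinates for the predictor, a stability estimate with only logarithmic losses, and two decoupling arguments.

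## 1. Introduction

Consider the network
$$
f_U(x)=\|U^\top x\|_2^2=x^\top Qx,\qquad Q=UU^\top,
$$
and samples $x_i\overset{\rm iid}\sim N(0,I_d)$, $y_i=x_i^\top Q_\star x_i$. The target $Q_\star=U_\star U_\star^\top$, with $U_\star\in\mathbb R^{d\times r}$, has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, and $\kappa=\lambda_1/\lambda_r$. Write
$$
[\mathcal A H]_i=x_i^\top Hx_i,\qquad \|a\|_n^2=\frac1n\sum_ia_i^2,\qquad \mathcal T_n(H)=\frac1n\sum_i(x_i^\top Hx_i)x_ix_i^\top .
$$
Training means gradient flow or gradient descent for
$$
L_n(U)=\tfrac12\|\mathcal A(UU^\top-Q_\star)\|_n^2,\qquad \nabla L_n(U)=2\mathcal T_n(UU^\top-Q_\star)U .
$$

The end-to-end theorem of Cheng [1] starts these dynamics at a truncated moment matrix. It gives the flow rate $e^{-\lambda_rt/2}$, and a linear rate for a step size depending on $\lambda_1$ and $\lambda_r$, with a sample size of order
$$
\frac{r^2d^8}{\delta}\Big(\frac{\|Q_\star\|_F}{\lambda_r}\Big)^2 .
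$$
Sharpening this requirement is posed there as an open problem. Its dependence on $\kappa$ has a structural origin: the initializer must detect the weakest direction of $Q_\star$ against fluctuations produced by the strongest. We therefore ask:

> Can ordinary training find every direction of the target by itself, at an explicit rate, from nearly $dr$ samples and with no polynomial dependence on the conditioning?

Several earlier results bear on this question. Li, Ma, Chen and Chi [2] analyze spectrally initialized gradient descent with $n\gtrsim dr^3(r+\sqrt\kappa)\kappa^3\log d$. Li, Ma and Zhang [3] treat width $d$ and a small initialization. They obtain approximate recovery from $\tilde O(dr^5\kappa^6)$ samples for a modified algorithm. Random initialization is understood for $r=1$ [4]. Stöger and Zhu [5] reach $O(dr\kappa^2)$ for measurement matrices with independent Gaussian entries. Such matrices have a restricted isometry property, which rank-one measurements lack.

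For wide networks, Sarao Mannelli, Vanden-Eijnden and Zdeborová [6] prove convergence of the empirical flow and leave its rate open. Rates for the population flow appear in [6, 7], and an asymptotic analysis for ranks proportional to $d$ appears in [8]. McRae [9] proves a benign overparameterized landscape from $O(dr)$ samples, without a rate. Convex programs also succeed with $O(dr)$ samples [10, 11]. Our subject is the trajectory of ordinary training.

The main result is Theorem 5.4. Let $U(0)=\alpha I_d$ with $\Gamma:=d\alpha^2\ge2\operatorname{tr}Q_\star$, and set
$$
\ell:=\log\frac{10\,n\Gamma}{\delta\lambda_r}. \tag{1.1}
$$
For universal constants $c$ and $C$, the condition $n\ge dr\ell^C$ implies, with probability at least $1-\delta$,
$$
\|Q(t)-Q_\star\|_F\le\frac{\ell^c\sqrt r}{t}\qquad\text{for all }t>0 .
$$
Gradient descent obeys the same bound. Truncation to rank $r$ then yields the rank-matched conclusions of [1], with flow rate $e^{-3\lambda_rt}$ and a step size computed from the labels. The sample size is within logarithmic factors of the number of parameters, $dr-r(r-1)/2$. To our knowledge, all earlier quantitative guarantees for these dynamics at general rank need a sample size that is superlinear in $r$ and polynomial in $\kappa$.

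The argument runs as follows:
$$
\begin{aligned}
\text{triangular predictor coordinates}
&\Longrightarrow\text{stability up to logarithms}\\
&\Longrightarrow\text{decoupling from samples and directions}\\
&\Longrightarrow\text{global and local recovery}.
\end{aligned}
$$
Removing one sample is the leave-one-out method of [2, 4, 12]. Removing one direction is the virtual-sequence method of [5]. Both methods need a stability estimate, which usually comes from local contraction. Here the trajectory passes through unstable growth phases on many time scales. The main new ingredient is a stability estimate that holds through all of them.

The result has limits. The global phase uses width $d$, and we make no claim about the moment initializer of [1] at this sample size. The target is fixed independently of the inputs. The logarithmic exponents are not optimized.

Section 2 contains the deterministic theory and Section 3 the properties of the design. Section 4 controls the empirical trajectory. Section 5 proves the recovery theorem.

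## 2. Triangular Coordinates and Stability of the Predictor Dynamics

Throughout Sections 2–4 we divide $Q$ and $Q_\star$ by $\Gamma$, multiply time by $4\Gamma$, and diagonalize the target. Thus
$$
Q_\star=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \operatorname{tr}\Lambda\le\tfrac12 .
$$
With $E=Q-\Lambda$ and $G=\mathcal T_n(E)$, the flow becomes
$$
\dot Q=-\tfrac12(GQ+QG),\qquad Q(0)=I/d. \tag{2.1}
$$
We work up to time $T=n^2/\lambda_r$, so $\log T\le2\ell$, and write $\langle t\rangle=1+t$. After $T$ and $\ell$ are fixed, $r$ serves only as an upper bound on the rank. Increasing it by a factor of at most two, we assume $r\le d/2$ or $r=d$.

Fix a large universal constant $C_0$, and assume
$$
n\ge dr/\sigma^2,\qquad\text{where }\sigma:=\ell^{-C_0},\quad\varepsilon:=\sigma^{1/4}. \tag{2.2}
$$
This also forces $\ell$ to be large. We write $a\lesssim b$ for an inequality up to a universal constant. We write $a\preccurlyeq b$ if $a\le\ell^cb$ for a universal $c$ **that does not depend on $C_0$**. Since $C_0$ is chosen last, any fixed positive power of $\sigma$ absorbs such a factor.

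Partition the indices into the blocks $\{1\},\dots,\{r\},\{r+1,\dots,d\}$, omitting the last when $r=d$. Let $\mathcal D$ be the algebra of diagonal matrices that are constant on each block. We identify its elements with vectors. The orthogonal projection $\mathsf D$ onto $\mathcal D$ commutes with multiplication by $\mathcal D$, and it contracts the operator and nuclear norms.

On vectors the population operator is $\mathcal Tu=2u+(\sum_au_a)\mathbf 1$. It defines the norms
$$
|u|_+^2=\langle u,\mathcal Tu\rangle=2|u|_2^2+\Big(\sum_au_a\Big)^2,\qquad
|u|_-^2=\langle u,\mathcal T^{-1}u\rangle=\min_{z\in\mathbb R}\big(\tfrac12|u-z\mathbf 1|_2^2+z^2\big).
$$
Products and quotients of vectors are taken entrywise.

### 2.1 The population flow

As observed in [6], the population flow from an isotropic start is diagonal:
$$
\dot q=-q\,\mathcal T(q-\lambda),\qquad q(0)=\mathbf 1/d .
$$

**Lemma 2.1 (Entrywise population rate).** For $0\le s\le t\le T$:

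1. $q_1\ge\dots\ge q_d>0$, $\ \sum_aq_a\le2$, and $q_a\le\lambda_a+1/\langle t\rangle$;
2. $\int_s^t(\lambda_a-q_a)\lesssim\ell$;
3. $|q-\lambda|_\infty+|\sum_a(q_a-\lambda_a)|\preccurlyeq1/\langle t\rangle$, and hence $\sum_{a>r}q_a\preccurlyeq r/\langle t\rangle$.

*Proof.* Set $\tau=\sum_a(q_a-\lambda_a)$, $v_a=2(\lambda_a-q_a)$ and $\rho=\exp(-\int_0^t\tau)$. Then
$$
\dot v_a=2q_a(\tau-v_a),\qquad \dot\tau=\sum_aq_a(v_a-\tau).
$$
By the maximum principle the solution is global, and $M(t):=\max(\tau,v_1,\dots,v_d)$ is nonincreasing with $M(0)\le1$.

For $\mu\in[0,1]$, let $q^\mu$ solve $\dot q^\mu=q^\mu(v^\mu-\tau)$ with $v^\mu=2(\mu-q^\mu)$ and $q^\mu(0)=1/d$. It is strictly increasing in $\mu$, and $q^{\lambda_a}=q_a$. The quantity $\beta^\mu=\mu\rho/q^\mu-\rho$ has the sign of $v^\mu$ and solves $\dot\beta^\mu=-2\mu\beta^\mu+\tau\rho$. Hence
$$
e^{2\mu t}\beta^\mu(t)=d\mu-1+\int_0^te^{2\mu s}\tau\rho\,ds,\qquad v^\mu=\frac{2\mu\beta^\mu}{\beta^\mu+\rho}\quad(\mu>0). \tag{2.3}
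$$

We claim that $\tau>0$. We have $\tau(0)\ge1/2$. At a first zero of $\tau$, the first expression in (2.3) is strictly increasing in $\mu$. At that time the $v_a$ sum to zero, and they do not all vanish, because an equilibrium is not reached in finite time. Every index with $v_a>0$ therefore has a larger $q_a$ than every index with $v_a<0$. This gives $\dot\tau=\sum_aq_av_a>0$, a contradiction.

Since $\tau>0$, the solution $q^\mu$ cannot cross the level $\mu$ upward. Above that level, $\dot q^\mu\le-\tau q^\mu$ and $\dot q^\mu\le-2(q^\mu-\mu)^2$. Thus
$$
q^\mu\le\max(\mu,\rho/d),\qquad q^\mu\le\mu+1/\langle t\rangle .
$$
It follows that $\tau\le\rho\le1$, so $\rho\ge1/\langle t\rangle$. This proves item 1.

Next, $\int_0^tv^\mu=\log(dq^\mu/\rho)\le\log(d\langle t\rangle)$ and $v^\mu\ge-2/\langle t\rangle$. Therefore
$$
\int_0^T(v^\mu)_+\lesssim\ell,\qquad\int_0^T\tau\lesssim\ell, \tag{2.4}
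$$
which proves item 2.

If $\nu\le\mu\le2\nu$, then (2.3) gives $\beta^\mu\le\beta^\nu+(d+1)e^{-\mu t}$, and so
$$
v^\mu\le2(v^\nu)_++2(d+1)\langle t\rangle e^{-\mu t}.
$$
Use this when $\mu\langle t\rangle$ exceeds a large multiple of $\ell$, and use $v^\mu\le2\mu$ otherwise. We obtain
$$
M\lesssim\tau+\frac{\ell}{\langle t\rangle}+\sum_{0\le j\le1+\log_2\langle T\rangle}(v^{2^{-j}})_+ .
$$
By (2.4) and monotonicity, $tM(t)\le\int_0^TM\lesssim\ell^2$. This proves item 3. ∎

### 2.2 Forced commuting dynamics

**Lemma 2.2 (Response to diagonal forcing).** On $[0,t_0]\subset[0,T]$, let
$$
\dot p=-p\big(\mathcal T(p-\lambda)+f\big),\qquad p(0)=\mathbf 1/d, \tag{2.5}
$$
where $|f|_\infty\le\varphi/\langle t\rangle$ and $\varphi\le\sqrt\varepsilon$. Then
$$
|\log(p/q)|_\infty+\langle t\rangle|p-q|_\infty+\langle t\rangle\Big|\sum_a(p_a-q_a)\Big|\preccurlyeq\varphi. \tag{2.6}
$$
If $(p',f')$ is a second such pair, then
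$$
|\log(p/p')|_-+\langle t\rangle|p-p'|_+\preccurlyeq\sup_{s\le t}\langle s\rangle|f(s)-f'(s)|_- . \tag{2.7}
$$

*Proof.* Put $u=\log(p/p')$ and $\omega=\int_0^1p^\theta (p')^{1-\theta}d\theta$. Then $p-p'=\omega u$ and
$$
\dot u=-\mathcal T\omega u-(f-f'). \tag{2.8}
$$

*Step 1: the maximum norm.* For any positive $\omega(t)$, the homogeneous propagator of (2.8) has norm at most $2$ on $\ell_\infty$. Indeed, let $\vartheta$ be the integral of $\sum_a\omega_au_a$ from the starting time, and let $w=u+\vartheta\mathbf 1$. Then
$$
\dot w_a=2\omega_a(\vartheta-w_a),\qquad\dot\vartheta=\sum_a\omega_a(w_a-\vartheta),
$$
and the maximum principle applies. Taking $(p',f')=(q,0)$ gives $|\log(p/q)|_\infty\lesssim\ell\varphi$.

*Step 2: frozen coefficients.* Fix $t$, and put $\bar q=q(t)$ and $A=\mathcal T\operatorname{diag}(\bar q)$. We use Stein's interpolation argument [13]. By Step 1, $\|e^{-sA}\|_{\infty\to\infty}\le2$ for $s\ge0$. Conjugation by $\mathcal T^{1/2}$ makes $A$ positive semidefinite, so $\|e^{-zA}\|_{\infty\to\infty}\le2d$ for $\operatorname{Re}z\ge0$. The three-lines theorem in the variable $\log z$ gives a constant bound on the sector $|\arg z|\le1/\ell$. Cauchy's estimate and $\|A\|_{\infty\to\infty}\lesssim1$ then give
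$$
\|Ae^{-sA}\|_{\infty\to\infty}\lesssim\ell/\langle s\rangle .
$$

Let $y=p-q$ and $z=\mathcal Ty$. Then $\dot z=-A(z+g)$, where
$$
g=(p/\bar q-1)z+\big(pf+y\,\mathcal T(q-\lambda)\big)/\bar q .
$$
Consider the window $[t_1,t]$, where $t_1=\max(0,t-\theta\langle t\rangle)$ and $\theta$ is a large negative power of $\ell$. On this window, Lemma 2.1 and Step 1 give $|p/\bar q-1|_\infty\preccurlyeq\theta+\varphi$ and $|y/\bar q|_\infty\preccurlyeq\varphi$. Also $z(t_1)=A(y(t_1)/\bar q)$, which vanishes if $t_1=0$. Duhamel's formula yields
$$
\langle t\rangle|z(t)|_\infty\preccurlyeq\frac\varphi\theta+(\theta+\varphi)\sup_{s\le t}\langle s\rangle|z(s)|_\infty .
$$
Choose $\theta$ so that the last term can be absorbed. Since $|y|_\infty+|\sum_ay_a|\lesssim|\mathcal Ty|_\infty$, this proves (2.6).

*Step 3: the Hilbert norms.* By (2.6), $|\dot\omega/\omega|_\infty\le\gamma/\langle t\rangle$ for some $1\le\gamma\preccurlyeq1$. For a homogeneous solution of (2.8) started at time $s$, put
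$$
I_0=|u|_-^2,\qquad I_1=\langle u,\omega u\rangle,\qquad I_2=|\omega u|_+^2 .
$$
Differentiation and Young's inequality give
$$
\dot I_0=-2I_1,\qquad\dot I_1\le-2I_2+\frac{\gamma}{\langle t\rangle}I_1,\qquad\dot I_2\le\frac{\gamma^2}{2\langle t\rangle^2}I_1 .
$$
Hence $\frac d{dt}[(t-s)^2I_2+(t-s)I_1]\le3\gamma^2I_1$, and so $(t-s)^2I_2(t)\lesssim\gamma^2I_0(s)$. Also $I_2\lesssim I_0$, because $\operatorname{tr}(\mathcal T\operatorname{diag}\omega)\lesssim1$. Thus
$$
|u(t)|_-\le|u(s)|_-,\qquad|\omega u(t)|_+\preccurlyeq|u(s)|_-/\langle t-s\rangle .
$$
Now (2.7) follows from Duhamel's formula and
$$
\int_0^t\frac{ds}{\langle t-s\rangle\langle s\rangle}\lesssim\frac{\ell}{\langle t\rangle}. \qquad∎\tag{2.9}
$$

### 2.3 Inputs and word norms

An *input* is a pair $(K,N)$ of symmetric matrices, where $K$ is constant, $\mathsf DK=0$, and $N(t)$ is piecewise continuous. It drives (2.1) through
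$$
G=2E+\tau I+N,\qquad\tau:=\langle I+K,E\rangle. \tag{2.10}
$$
The input is *admissible* on $[0,t_0]$ if $\|K\|_{\rm op}\le\varepsilon$ and $\langle s\rangle\|N(s)\|_{\rm op}\le\varepsilon$ there.

The *letters* of an admissible input are $K/(2\varepsilon)$ and $\langle s\rangle N(s)/(2\varepsilon)$ for $s\le t_0$. Each has operator norm at most $1/2$. A *word* is a product
$$
D_0X_1D_1\cdots X_mD_m,\qquad m\ge0,
$$
in which the $X_j$ are letters and the $D_j\in\mathcal D$ have diagonal entries $\pm1$.

Let $\mathcal W$ be the closed convex hull of the words. It is closed under products and transposition, and it contains the unit ball of $\mathcal D$. Its gauge $\|\cdot\|_{\mathcal W}$ is a submultiplicative norm on $\operatorname{span}\mathcal W$ that dominates the operator norm. Define
$$
\Omega=\operatorname{diag}\big(I_r,\sqrt{r/d}\,I_{d-r}\big),\qquad
|||X|||=\sup_{Y\in\mathcal W\Omega}\max\big(\|XY\|_F,\|X^\top Y\|_F\big).
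$$
Then $|||X|||\le\min(\|X\|_F,\sqrt{2r}\|X\|_{\rm op})$. The mean diagonal entry of $X$ on the last block has modulus at most $\sqrt{2/r}\,\|X\Omega\|_F$. Therefore
$$
|||\mathsf DX|||+|\mathsf DX|_-\lesssim|||X|||. \tag{2.11}
$$

Write $\partial X=X-X'$. Expanding $\partial(X_1X_2)=(\partial X_1)X_2+X_1'\,\partial X_2$, and expanding the transposed product in the same way, gives
$$
|||\partial(X_1X_2)|||\le m_2|||\partial X_1|||+m_1|||\partial X_2|||,\qquad m_j=\max(\|X_j\|_{\mathcal W},\|X_j'\|_{\rm op}). \tag{2.12}
$$
The primed factors enter only through their operator norms. This is why the auxiliary trajectories of Section 4 will need no incoherence property of their own.

**Lemma 2.3 (Triangular multipliers).** Let $f,g\in\mathcal D$ satisfy $|f_ag_b|\le m$ for all blocks $a\ge b$. The map $X\mapsto(\mathbf 1_{a\ge b}f_ag_bX_{ab})$ has norm $\lesssim m\ell$ for each of $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\mathcal W}$ and $|||\cdot|||$. The same holds with $\mathbf 1_{a>b}$.

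*Proof.* We use the classical dyadic decomposition of the triangle [14]. It has $O(\ell)$ levels, one of which is the diagonal. Each level is a union of rectangles $I_k\times J_k$ with disjoint row sets and disjoint column sets. On each rectangle, rescale $f$ and $g$ reciprocally so that $|f|\le1$ and $|g|\le m$, and multiply both by the same random sign, independently over $k$. The level then equals $\mathbb E[D_1XD_2]$, with $D_1,D_2\in\mathcal D$ and $\|D_1\|_{\rm op}\|D_2\|_{\rm op}\le m$. In each of the three norms this map has norm at most $m$. ∎

### 2.4 Exact triangular coordinates

Let $X_\ge$, $X_=$ and $X_<$ denote the block lower triangular, block diagonal and strictly upper parts of $X$. For positive $P=\operatorname{diag}(p)\in\mathcal D$ and invertible block lower triangular $F=I+Z$, define
$$
\begin{aligned}
\mathsf T_PX&=X_\ge+P(X_<)^\top P^{-1},& H&=F^{-1}(2(FPF^\top-\Lambda)+N)F,\\
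\Theta&=\mathsf T_PH+2P(Z_=-Z_=^\top),& \Phi&=\mathsf D\big(F^\top(I+K)F\Theta\big).
\end{aligned}
$$

**Proposition 2.4 (Triangular predictor dynamics).** Let $F(0)=I$, $P(0)=I/d$, and
$$
\dot F=-\tfrac12F(\Theta-\Phi),\qquad\dot P=-P\big(\Phi+\operatorname{tr}(P-\Lambda)I\big). \tag{2.13}
$$
As long as this solution exists, $Q=FPF^\top$ solves (2.1) with (2.10), and
$$
\mathsf D\big(F^\top(I+K)F\big)=I,\qquad\tau=\operatorname{tr}(P-\Lambda). \tag{2.14}
$$

*Proof.* The matrix $M=\mathsf D(F^\top(I+K)F)$ satisfies $\dot M=(M-I)\Phi$ and $M(0)=I$. Hence $M=I$, and $\langle I+K,Q\rangle=\operatorname{tr}P$. Since $\langle K,\Lambda\rangle=0$, this proves (2.14). The definition of $\Theta$ gives $\Theta P+P\Theta^\top=HP+PH^\top$. The terms containing $\Phi$ cancel in $\dot Q$, leaving
$$
\dot Q=-\tfrac12F(HP+PH^\top)F^\top-\tau Q=-\tfrac12(GQ+QG).\qquad∎
$$

The normalization (2.14) makes the trace term exactly linear in $p$. This allows Lemma 2.2 to be used although $N$ does not commute with $Q$.

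### 2.5 Global stability

**Theorem 2.5 (Stability under admissible inputs).** Let $(K,N)$ be admissible on $[0,t_0]\subset[0,T]$.

1. The solution exists on $[0,t_0]$, and
$$
\|E\|_{\rm op}+|\tau|\preccurlyeq\frac1{\langle t\rangle},\qquad\|E\|_*\preccurlyeq\frac r{\langle t\rangle},\qquad\operatorname{tr}Q\lesssim1. \tag{2.15}
$$
2. Let $(K',N')$ be admissible on $[0,t]$, where $t\le t_0$. Using the words of the first input, put
$$
\mathfrak d=|||\partial K|||+\sup_{s\le t}\langle s\rangle|||\partial N(s)|||.
$$
Then $\partial E(t)=YW^\top+WY^\top-H_1$ for some $Y\in\mathcal W\Omega$, where
$$
\|W\|_F+|\partial\tau|\preccurlyeq\frac{\mathfrak d}{\langle t\rangle},\qquad\|H_1\|_*\preccurlyeq\frac{\mathfrak d^2}{\langle t\rangle}. \tag{2.16}
$$

*Proof.* Let $\bar Q=\operatorname{diag}(q)$ and $B=P-\Lambda$, so that
$$
E=B+ZP+PZ^\top+ZPZ^\top. \tag{2.17}
$$
The solution of (2.13) stays in the algebra $\operatorname{span}\mathcal W$.

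*Step 1: expansion.* Call $Z$ and $K$ *small factors*, and call
$$
N,\quad ZP,\quad PZ,\quad BZ,\quad ZB,\quad P-\bar Q
$$
*decaying factors*. The symbol $\mathcal O$ denotes a sum of a bounded number of terms of the following kind. Each term contains one decaying factor, at least one small factor, and possibly $F$ or $F^{-1}$. These are combined by a bounded number of products, transpositions, and applications of $\mathsf D$ or $\mathsf T_P$.

Using $F^{-1}XF=X+F^{-1}(XZ-ZX)$ and $F^{-1}=I-F^{-1}Z$, we get
$$
H=2B+2(BZ-ZB)+2(ZP+PZ^\top)+N+\mathcal O .
$$
Since $\mathsf T_P(PZ^\top)+P(Z_=-Z_=^\top)=PZ$, this gives
$$
\Theta-2B=2(Z\Lambda-\Lambda Z+2PZ)+\mathsf T_PN+\mathcal O .
$$
The bracket equals $BZ-ZB+ZP+PZ$, a combination of decaying factors. By (2.14),
$$
2P\,\mathsf DZ=-\mathsf D\big((2K+Z^\top(I+K))ZP\big)=\mathcal O,
$$
and
$$
f:=\Phi-2B=\mathsf D\big(F^\top(I+K)F(\Theta-2B)\big)=\mathsf DN+\mathcal O .
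$$
Thus $p$ solves (2.5) with this $f$, while
$$
\dot Z=-(Z\Lambda-\Lambda Z+2\bar QZ)+\Psi,\qquad\Psi=-\tfrac12(\mathsf T_PN-\mathsf DN)+\mathcal O. \tag{2.18}
$$
The matrix $\Psi$ is block lower triangular.

*Step 2: the linear equation.* The propagator of (2.18) multiplies the block $(a,b)$, $a\ge b$, by
$$
m_{ab}=\exp\Big(-(\lambda_b-\lambda_a)(t-s)-2\int_s^tq_a\Big).
$$
This has the product form required in Lemma 2.3. By Lemma 2.1, $m_{ab}\le\min(1,e^{O(\ell)-\lambda_b(t-s)})$, and hence $q_b(t)m_{ab}\lesssim\ell/\langle t-s\rangle$. Lemma 2.3 and (2.9) give, in each of the three norms,
$$
\|Z(t)\|+\langle t\rangle\|Z(t)\bar Q(t)\|\preccurlyeq\sup_{s\le t}\langle s\rangle\|\Psi(s)\|. \tag{2.19}
$$
By linearity, the same inequality holds for $\partial Z$ and $\partial\Psi$.

*Step 3: proof of item 1.* Consider
$$
\|Z\|_{\mathcal W}+\langle t\rangle\|Z\bar Q\|_{\mathcal W}+|\log(p/q)|_\infty+\langle t\rangle|p-q|_\infty. \tag{2.20}
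$$
This vanishes initially. Suppose it is at most $\varepsilon^{2/3}$ up to the present time. Then $p_a/p_b\le2$ for $a\ge b$. By Lemma 2.3, $\mathsf T_P$ has norm $\lesssim\ell$, and $\|PZ\|_{\mathcal W}\lesssim\ell\|ZP\|_{\mathcal W}$. Every decaying factor is therefore $\preccurlyeq\varepsilon^{2/3}/\langle t\rangle$, and $\|\mathcal O\|_{\mathcal W}\preccurlyeq\varepsilon^{4/3}/\langle t\rangle$. It follows that
$$
|f|_\infty+\|\Psi\|_{\mathcal W}\preccurlyeq\varepsilon/\langle t\rangle .
$$
By (2.6) and (2.19), the quantity (2.20) is $\preccurlyeq\varepsilon$. By continuity, the solution and this bound extend to $[0,t_0]$.

Lemma 2.1 and (2.6) also give $|\tau|\preccurlyeq1/\langle t\rangle$ and $\sum_{a>r}p_a\preccurlyeq r/\langle t\rangle$. Now (2.15) follows from (2.17). For the nuclear norm, treat the first $r$ columns of $B$ and $ZP$ separately from the others.

*Step 4: proof of item 2.* Step 3 applies to both inputs, each with its own words. Put
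$$
\mathfrak a=\sup_{s\le t}\big(|||\partial Z|||+\langle s\rangle|||\partial Z\,\bar Q|||+|\log(p/p')|_-+\langle s\rangle|\partial p|_+\big).
$$
We bound the change of each ingredient of $\mathcal O$ in $|||\cdot|||$.

- The factors $Z$, $F$, $F^{-1}$ and $K$ change by $\lesssim\mathfrak a+\mathfrak d$. For the inverse, use $\partial(F^{-1})=-F'^{-1}(\partial Z)F^{-1}=-F^{-1}(\partial Z)F'^{-1}$.
- Each decaying factor changes by $\preccurlyeq(\mathfrak a+\mathfrak d)/\langle s\rangle$. Terms containing $\partial P$ are bounded in Frobenius norm, using $\|\partial P\|_F\le|\partial p|_+$. The term $P'\partial Z$ is bounded by Lemma 2.3.
- Let $u=\log(p/p')$ and $X''=P'(X_<')^\top P'^{-1}$. Then $(\mathsf T_P-\mathsf T_{P'})X'=\int_0^1e^{\theta u}[u,X'']e^{-\theta u}d\theta$. The commutator is unchanged when a scalar is subtracted from $u$. The Frobenius norm of this expression is therefore $\preccurlyeq|u|_-\|X'\|_{\rm op}$.

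Each term of $\mathcal O$ contains two factors that carry a power of $\varepsilon$. At least one of them survives when the difference is expanded by (2.11) and (2.12). Hence
$$
|\partial f|_-+|||\partial\Psi|||\preccurlyeq(\mathfrak d+\varepsilon\mathfrak a)/\langle s\rangle .
$$
By (2.7) and (2.19), $\mathfrak a\preccurlyeq\mathfrak d+\varepsilon\mathfrak a$, so $\mathfrak a\preccurlyeq\mathfrak d$.

The asserted decomposition holds with
$$
Y=\tfrac12F\Omega,\qquad W=(2\,\partial Z\,P'+F\,\partial P)\Omega^{-1},\qquad H_1=\partial Z\,P'\,\partial Z^\top .
$$
If $r\le d/2$, then $p_d'\preccurlyeq r/(d\langle t\rangle)$ and $(d-r)|\partial p_d|\lesssim\sqrt r\,|\partial p|_+$. If $r=d$, then $\Omega=I$. In both cases,
$$
\|\partial Z\,P'\Omega^{-1}\|_F+\|\partial P\,\Omega^{-1}\|_F\preccurlyeq\mathfrak a/\langle t\rangle .
$$
Finally, $\|H_1\|_*=\langle\partial Z\,P'\Omega^{-1},\partial Z\,\Omega\rangle$ and $|\partial\tau|\le|\partial p|_+$. This proves (2.16). ∎

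## 3. Gaussian Rank-One Measurements on Flat Directions

For $a\in\mathbb R^n$ and symmetric $H$, define
$$
S(a)=\frac1n\sum_ia_i(x_ix_i^\top-I),\qquad S_0=S(\mathbf 1),\qquad f_H=\mathcal AH-(\operatorname{tr}H)\mathbf 1 .
$$
Let $\mathcal C=\{H=H^\top:\|H\|_F\le1,\ \|H\|_*\le\sqrt r\}$. Call $Y\in\mathbb R^{d\times d}$ *flat* if
$$
\|Y\|_{\rm op}\le1,\qquad\|Y\|_F^2\le2r,\qquad\max_i|Y^\top x_i|_2\le\ell^2\sqrt r .
$$
If $X$ is symmetric with singular values $s_j$ and $Y$ is flat, then
$$
\|X\|_{\rm op}+\|XY\|_F\lesssim\sup_{H\in\mathcal C}\langle X,H\rangle\le2\Big(\sum_{j\le r}s_j^2\Big)^{1/2}. \tag{3.1}
$$
For the first inequality, note that $(YW^\top+WY^\top)/3\in\mathcal C$ when $\|W\|_F\le1$. For the second, separate the $r$ leading singular directions of $X$ from the rest.

### 3.1 Uniform estimates

Let $\operatorname{clip}_b$ denote entrywise projection onto $[-b,b]$. For $H\in\mathcal C$, set $\hat f_H=\operatorname{clip}_{\ell^2}(f_H)$.

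**Lemma 3.1 (Design event).** With probability at least $1-\delta/2$, the following statements hold.

1. $\max_i|x_i|_\infty\preccurlyeq1$, $\ \|S_0\|_{\rm op}\preccurlyeq\sqrt{d/n}\le\sigma/\sqrt r$, and $\|\mathsf DS_0\|_{\rm op}\preccurlyeq n^{-1/2}$. For every index set $J$, $\|\sum_{i\in J}x_ix_i^\top\|_{\rm op}\preccurlyeq d+|J|$.
2. If $a$ has at most $m$ nonzero entries and $Y$ is flat, then
$$
\|S(a)\|_{\rm op}\preccurlyeq\|a\|_n+\frac dn|a|_\infty,\qquad\|S(a)Y\|_F\preccurlyeq\sqrt{\frac{dr+m}n}\,\|a\|_n. \tag{3.2}
$$
3. For all $H,H'\in\mathcal C$, the vectors $f_H$ and $\hat f_H$ differ in $\preccurlyeq\sigma n$ entries, and
$$
\big|\|\hat f_H\|_n^2-2\|H\|_F^2\big|+\big|\langle S(\hat f_H)-2H,H'\rangle\big|\preccurlyeq\sigma. \tag{3.3}
$$

*Proof.* Item 1 follows from standard tail bounds for Gaussian variables, chi-square variables and singular values [15], with a union bound over the at most $n^m$ sets of each size $m$.

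For item 2, first let $a\in\{0,\pm1\}^n$ have $m$ nonzero entries, and put $M=nS(a)$. Item 1 gives $\|M\|_{\rm op}\preccurlyeq d+m$. If $m\le d$, item 1 and flatness give $\|MY\|_F\preccurlyeq\sqrt d\sqrt{mr}$.

Suppose $m\ge d$, and let $\Pi$ be an orthogonal projector of rank $j$. Then $\langle M,\Pi\rangle$ is a signed sum of $mj$ independent centered $\chi_1^2$ variables. Bernstein's inequality bounds it by $O(\sqrt{mju}+u)$ outside probability $2e^{-u}$. These projectors have an $n^{-3}$-net of size $e^{O(dj\ell)}$, and there are at most $(2n)^m$ sign vectors. Taking $u$ to be a large multiple of $\ell(dj+m)$ makes the bound uniform in $a$, $j$ and $\Pi$.

Apply this bound to the spectral projectors of $\pm M$. The $j$th largest positive eigenvalue of either matrix is $\preccurlyeq\sqrt{md}+m/\sqrt j$. By (3.1),
$$
\sup_{H\in\mathcal C}\langle M,H\rangle\preccurlyeq\sqrt{mdr}+m\qquad(m\ge d). \tag{3.4}
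$$
Thus $\|MY\|_F\preccurlyeq\sqrt{m(dr+m)}$ for every $m$.

For general $a$, sort the entries by magnitude and group the positions $2^k,\dots,2^{k+1}-1$. Each group is a convex combination of sign vectors, multiplied by at most $\min(|a|_\infty,2^{-k/2}|a|_2)$. Summing over the $O(\ell)$ groups gives (3.2). For the operator norm, use the bound $|a|_\infty$ when $2^k\le d$.

For item 3, let $\xi$ be a vector of independent random signs. The usual covariance estimate gives
$$
\mathbb E\sup_{H\in\mathcal C}\langle S(\xi),H\rangle\le\sqrt r\,\mathbb E\|S(\xi)\|_{\rm op}\lesssim\sigma .
$$
Apply symmetrization, the contraction principle and the bounded-differences inequality to two classes of functions. The first consists of the products $\hat f_H\hat f_{H'}$, written as differences of squares. The second consists of the functions $\psi(f_H)$, where $\psi$ is Lipschitz, takes values in $[0,1]$, vanishes on $[-\ell^2/2,\ell^2/2]$, and equals one outside $[-\ell^2,\ell^2]$. In both classes, the empirical means are uniformly within $\preccurlyeq\sigma$ of their expectations.

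The entries of $f_H$ are uniformly subexponential. These expectations are therefore $2\langle H,H'\rangle+O(1/n)$ and $O(1/n)$, respectively. It remains to replace $\hat f_{H'}$ by $f_{H'}$. Enlarge the set on which they differ to a size $m$ with $d\le m\preccurlyeq\sigma n$. By (3.4), the sum of $|f_{H'}|$ over this set is $\preccurlyeq\sigma n$. Since $|\hat f_H|\le\ell^2$, this proves (3.3). ∎

We work on this event from now on. In particular $\|S_0\|_{\rm op}\le1/2$. Since $|x^\top Hx|\le x^\top|H|x$, item 1 gives
$$
|\mathcal AH|_\infty\preccurlyeq d\|H\|_*,\qquad\tfrac1n|\mathcal AH|_1\le2\|H\|_*,\qquad\|\mathcal AH\|_n\preccurlyeq\sqrt d\,\|H\|_* . \tag{3.5}
$$
Taking $|J|=d$ in item 1 also shows that
$$
\text{all but }d\text{ entries of }\mathcal AH\text{ have modulus}\preccurlyeq\|H\|_* . \tag{3.6}
$$

### 3.2 Isometry and coercivity

**Corollary 3.2 (Flat tangent directions).** Let $Y,Y'$ be flat, let $H=YW^\top+WY^\top$, and let $|J|\preccurlyeq\sigma n$. Then $\|f_H\|_n\preccurlyeq\|W\|_F$, and
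$$
\|f_H\mathbf 1_J\|_n+\|(S(f_H)-2H)Y'\|_F\preccurlyeq\sqrt\sigma\,\|W\|_F .
$$

*Proof.* For $a=f_H\mathbf 1_J$ we have $\|a\|_n^2=2\langle S(a)Y,W\rangle$. Thus (3.2) bounds $\|f_H\mathbf 1_J\|_n$. The same argument with all indices bounds $\|f_H\|_n$. For the last term, scale so that $\|W\|_F=1/3$ and $H\in\mathcal C$. Apply (3.1) and (3.3) to $\hat f_H$. Apply (3.2) to $f_H-\hat f_H$, whose norm is $\preccurlyeq\sqrt\sigma$ by what was just proved. ∎

The next bound is of a kind known from the convex and landscape literature [9, 11].

**Corollary 3.3 (Coercivity).** If a symmetric $H$ has at most $r$ negative eigenvalues, then
$$
\|\mathcal AH\|_n^2\ge1.9\|H\|_F^2+0.9(\operatorname{tr}H)^2,\qquad\|H\|_*\lesssim\sqrt r\,\|\mathcal AH\|_n .
$$

*Proof.* We have $\|H\|_*\le\operatorname{tr}H+2\sqrt r\|H\|_F$. Scale so that $2\|H\|_F+|\operatorname{tr}H|=1$, which places $H$ in $\mathcal C$. Then
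$$
\|\mathcal AH\|_n^2\ge\|\hat f_H\|_n^2+2\operatorname{tr}(H)\langle S_0,H\rangle+(\operatorname{tr}H)^2 .
$$
Use (3.3) and $|\langle S_0,H\rangle|\preccurlyeq\sigma$. ∎

## 4. Decoupling along the Empirical Trajectory

The empirical gradient $G=\mathcal T_n(E)$ has the form (2.10), with
$$
K=S_0-\mathsf DS_0,\qquad N=\mathcal N(E):=S(\mathcal AE)-2E+\langle\mathsf DS_0,E\rangle I .
$$
We show that this input remains admissible. Throughout the section, $\mathcal W$ and $|||\cdot|||$ refer to it. Put
$$
\varpi=\frac{\sigma}{\sqrt d\,\langle t\rangle}.
$$
We shall use the identity
$$
\operatorname{tr}\partial E=\partial\tau-\langle K,\partial E\rangle-\langle\partial K,E'\rangle. \tag{4.1}
$$

### 4.1 Small perturbations

**Lemma 4.1 (Contraction of the empirical feedback).** In Theorem 2.5(2), let the first input be the empirical one. Suppose that every element of $\mathcal W\Omega$ is flat, that $\mathfrak d\le2\sigma/\sqrt d$, and that $|\langle\partial K,E'\rangle|\preccurlyeq\varpi$. Then
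$$
|||\mathcal N(\partial E)|||\preccurlyeq\sqrt\sigma\,\varpi,\qquad\|\mathcal N(\partial E)\|_{\rm op}\preccurlyeq\frac\sigma{\langle t\rangle},\qquad|\mathcal A\,\partial E|_\infty\preccurlyeq\frac{\sigma\sqrt r}{\langle t\rangle}.
$$

*Proof.* Write $\partial E=H_0-H_1$, where $H_0=YW^\top+WY^\top$. By (2.16), $\|W\|_F\preccurlyeq\varpi$ and $\|H_1\|_*\preccurlyeq\sigma\varpi/\sqrt d$. Hence $\|\partial E\|_*\preccurlyeq\sqrt r\varpi$. Equation (4.1) gives $|\operatorname{tr}H_0|\preccurlyeq\varpi$, and (3.5) gives $\|\mathcal AH_1\|_n\preccurlyeq\sigma\varpi$. Decompose
$$
\mathcal N(\partial E)=\big(S(f_{H_0})-2H_0\big)+(\operatorname{tr}H_0)S_0-S(\mathcal AH_1)+2H_1+\langle\mathsf DS_0,\partial E\rangle I .
$$
In $|||\cdot|||$, the first term is $\preccurlyeq\sqrt\sigma\varpi$ by Corollary 3.2. The others are $\preccurlyeq\sigma\varpi$ by Lemma 3.1 and $r/\sqrt n\le\sigma$.

Flatness and (3.5) give $|\mathcal A\,\partial E|_\infty\preccurlyeq\sqrt{dr}\,\varpi$, which is the third claim. Since $\|\mathcal A\,\partial E\|_n\preccurlyeq\varpi$, the second claim follows from (3.2). ∎

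### 4.2 Removing one sample or one direction

We define two families of auxiliary solutions of (2.1) and (2.10).

For $1\le i\le n$, define $K^{(i)}$ and $\mathcal N^{(i)}$ by deleting the $i$th summand from $S$, both in $S(\mathcal AE)$ and in $S_0$. The resulting trajectory $E^{(i)}$ is independent of $x_i$.

Next fix a $1/4$-net of the unit sphere with at most $9^d$ points. For $w$ in the net, let $\Pi=I-ww^\top$, and define
$$
\begin{aligned}
K^w&=\Pi S_0\Pi-\mathsf D(\Pi S_0\Pi),\qquad a^w=\operatorname{clip}_{b(t)}\mathcal A(\Pi E^w\Pi),\\
N^w&=\Pi\big(S(a^w)-2E^w\big)\Pi+\langle\mathsf D(\Pi S_0\Pi),E^w\rangle I .
\end{aligned}
$$
Here $b(t)=\ell^{c_1}\sqrt r/\langle t\rangle$, where the universal exponent $c_1$ is fixed below, before $C_0$. This trajectory depends only on the vectors $\Pi x_i$. It is therefore independent of $g=(w^\top x_i)_{i\le n}$.

To start a continuity argument, we extend all processes to $t\in[-1,0]$. On that interval the predictors stay at $I/d$, we set $\langle t\rangle=1$, and both components of each input are $1+t$ times their values at time zero. The estimates (2.15) hold trivially there, and all differences $\partial E$ vanish. The extension changes neither $\mathcal W$ nor $\mathfrak d$ at nonnegative times.

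**Lemma 4.2 (Independence estimates).** Outside a further event of probability $\delta/2$, the following bounds hold for every $i$ and $w$, for as long as the corresponding auxiliary input is admissible and $t\le T$:
$$
|x_i^\top E^{(i)}x_i|\preccurlyeq\frac{\sqrt r}{\langle t\rangle},\qquad
\sup_{V}|x_i^\top V\Omega|_2\lesssim\ell\sqrt r,\qquad
|S(a^w)w|_2\preccurlyeq b(t)\sqrt{\frac dn}. \tag{4.2}
$$
The supremum is over the words of the input $(K^{(i)},N^{(i)})$.

*Proof.* Condition on the data that define the auxiliary process. We may assume that their Gram matrix has norm at most $2n$, since this holds on the design event. The admissible time interval is now deterministic. On it, (2.15) shows that the trajectory, the letters and $a^w$ are $e^{O(\ell)}$-Lipschitz in time. It therefore suffices to consider a grid of $e^{O(\ell)}$ times.

The first bound follows from the Hanson–Wright inequality [15]. Indeed, (2.15) gives $\|E^{(i)}\|_F\preccurlyeq\sqrt r/\langle t\rangle$. On the design event it also gives
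$$
|\operatorname{tr}E^{(i)}|\le|\tau^{(i)}|+\|K^{(i)}\|_{\rm op}\|E^{(i)}\|_*\preccurlyeq\sqrt r/\langle t\rangle .
$$

For the second bound, a word with more than $\ell$ letters contributes at most $2^{-\ell}|x_i|_2\le1$. There are $e^{O(\ell(r+\ell))}$ shorter words on the grid. For each of them, Gaussian concentration gives $|x_i^\top V\Omega|_2\le\sqrt{2r}+u$ outside probability $e^{-u^2/2}$. Take $u$ to be a large multiple of $\ell\sqrt r$.

For the third bound, write
$$
S(a^w)w=\frac1n\sum_ia_i^wg_i\,\Pi x_i+\frac1n\sum_ia_i^w(g_i^2-1)\,w .
$$
The first sum is conditionally Gaussian with covariance at most $(2b(t)^2/n)I$. Bernstein's inequality applies to the second. Both are $\lesssim b(t)\sqrt{d\ell/n}$ outside probability $e^{-C'd\ell}$, where $C'$ is any prescribed constant. A union bound over samples, net points and grid times completes the proof. ∎

### 4.3 Gradient flow

**Theorem 4.3 (Admissibility of the empirical flow).** On the events of Lemmas 3.1 and 4.2, the empirical input is admissible on $[0,T]$, and every element of $\mathcal W\Omega$ is flat. Moreover,
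$$
\langle t\rangle\|N(t)\|_{\rm op}\le\varepsilon/2,\qquad|\mathcal AE(t)|_\infty\preccurlyeq\sqrt r/\langle t\rangle .
$$

*Proof.* Let $\mathfrak d^{(i)}$ and $\mathfrak d^w$ be the distances from the empirical input to the auxiliary inputs, computed with the words available at time $t$. Consider the hypothesis
$$
\text{all inputs are admissible up to time }t,\qquad\mathfrak d^{(i)}\le\sigma/\sqrt d,\qquad\mathfrak d^w\le1. \tag{4.3}
$$
It holds at $t=-1$, when all inputs vanish. The quantities involved are continuous in $t$, since long words are uniformly small. It suffices to show that (4.3) implies each of its own inequalities with a factor $1/2$ to spare. For $t<0$, the differences of inputs computed below acquire an extra factor $1+t\le1$.

*Step 1: flatness.* Let $V$ be an empirical word, and let $V'$ be the corresponding word for the $i$th auxiliary input. Telescope $V-V'$, keeping primed letters to the left of each difference and unprimed letters to its right. This gives
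$$
\|(V-V')\Omega\|_F\le\sum_{j\ge1}2^{-(j-1)}\frac{\mathfrak d^{(i)}}{2\varepsilon}\le\frac{\sigma^{3/4}}{\sqrt d}.
$$
Together with $|x_i|_2\preccurlyeq\sqrt d$ and (4.2), this shows that $|x_i^\top V\Omega|_2\le\ell^2\sqrt r$. By convexity, every element of $\mathcal W\Omega$ is flat.

*Step 2: one sample.* Let $E'=E^{(i)}$. Here $\partial K=(x_ix_i^\top-\mathsf D(x_ix_i^\top))/n$, and $\|\mathsf D(x_ix_i^\top)\|_{\rm op}\preccurlyeq1$. By flatness, (2.15) and (4.2),
$$
|||\partial K|||\preccurlyeq\frac{\sqrt{dr}}n\le\frac{\sigma^2}{\sqrt d},\qquad|\langle\partial K,E'\rangle|\preccurlyeq\frac r{n\langle t\rangle}\le\varpi .
$$
Thus Lemma 4.1 applies. Furthermore,
$$
N-N^{(i)}=\mathcal N(\partial E)+\frac{x_i^\top E'x_i}n(x_ix_i^\top-I)+\frac{\langle\mathsf D(x_ix_i^\top-I),E'\rangle}nI .
$$
The last two terms are $\preccurlyeq r\sqrt d/(n\langle t\rangle)\le\sigma\varpi$ in $|||\cdot|||$, and $\preccurlyeq\sigma^2/\langle t\rangle$ in operator norm. These estimates apply at every time up to $t$. Therefore
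$$
\mathfrak d^{(i)}\preccurlyeq\frac{\sigma^{3/2}}{\sqrt d},\qquad\|N-N^{(i)}\|_{\rm op}\preccurlyeq\frac\sigma{\langle t\rangle},\qquad|\mathcal AE|_\infty\preccurlyeq\frac{\sqrt r}{\langle t\rangle}. \tag{4.4}
$$

*Step 3: one direction.* Let $E'=E^w$, $e=\mathcal AE$ and $H=E-\Pi E'\Pi$. The matrix $S_0-\Pi S_0\Pi$ has rank at most two. Both it and $\partial K$ therefore have nuclear norm $\preccurlyeq\sigma/\sqrt r$. The matrix $E'-\Pi E'\Pi$ also has rank at most two. Theorem 2.5 and (4.1) give
$$
H=H_0+H_2,\qquad H_0=YW^\top+WY^\top,\qquad\|W\|_F+\|H_2\|_*+|\operatorname{tr}H|\le M/5,
$$
where $Y$ is flat and $0<M\preccurlyeq1/\langle t\rangle$. In particular $H/M\in\mathcal C$.

Neither this estimate nor (4.4) involves $c_1$. We may therefore fix $c_1$ so that
$$
|e|_\infty\le b(t)/2,\qquad(\ell^2+1)M\le b(t)/2 .
$$
Since $a^w=\operatorname{clip}_{b(t)}(e-\mathcal AH)$, the vector
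$$
\zeta=e-a^w-M\hat f_{H/M}-(\operatorname{tr}H)\mathbf 1
$$
is supported on the set $J$ where $|f_H|>\ell^2M$. This set has size $\preccurlyeq\sigma n$. On $J$, entrywise,
$$
|\zeta|\le|f_{H_0}|+\min\big(|\mathcal AH_2|,2b(t)\big)+(\ell^2+2)M .
$$
Also $|\zeta|_\infty\le2b(t)$. Corollary 3.2 and (3.6) give
$$
\|\zeta\|_n\preccurlyeq\sqrt\sigma M+b(t)\sqrt{d/n}\preccurlyeq\sqrt\sigma/\langle t\rangle .
$$

Now decompose
$$
\begin{aligned}
N-N^w={}&\big(S(M\hat f_{H/M})-2H\big)+(\operatorname{tr}H)S_0+S(\zeta)+\big(S(a^w)-\Pi S(a^w)\Pi\big)\\
&+\big(\langle\mathsf DS_0,\partial E\rangle+\langle\mathsf D(S_0-\Pi S_0\Pi),E'\rangle\big)I .
\end{aligned}
$$
The first three terms are controlled by (3.3), Lemma 3.1(1) and (3.2), respectively. The fourth has Frobenius norm at most $2|S(a^w)w|_2\preccurlyeq\sigma/\langle t\rangle$, by (4.2). The scalar in the last term is $\preccurlyeq\sigma/(\sqrt r\langle t\rangle)$. Hence
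$$
\|N-N^w\|_{\rm op}+|||N-N^w|||\preccurlyeq\sqrt\sigma/\langle t\rangle,\qquad\mathfrak d^w\preccurlyeq\sqrt\sigma. \tag{4.5}
$$

*Step 4: the operator norm.* By construction, $w^\top N^ww=\langle\mathsf D(\Pi S_0\Pi),E^w\rangle$. This differs from $\langle\mathsf DS_0,E\rangle$ by the scalar just estimated, and
$$
|\langle\mathsf DS_0,E\rangle|\preccurlyeq\frac r{\sqrt n\langle t\rangle}\le\frac\sigma{\langle t\rangle}.
$$
Thus (4.5) gives $|w^\top Nw|\preccurlyeq\sqrt\sigma/\langle t\rangle$ on the net, and so $\|N\|_{\rm op}\preccurlyeq\sqrt\sigma/\langle t\rangle$. By (4.4) and (4.5), the same holds for every $N^{(i)}$ and $N^w$. The matrices $K$, $K^{(i)}$ and $K^w$ have norm $\preccurlyeq\sigma$. Since $\sqrt\sigma=\varepsilon^2$, every inequality in (4.3) has been improved as required. ∎

### 4.4 Gradient descent

In the present units, gradient descent reads $U_{k+1}=(I-\frac h2G_k)U_k$, where $h=4\Gamma\eta$ and $G_k=\mathcal T_n(Q_k-\Lambda)$.

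**Proposition 4.4 (Finite steps).** On the same events, for every $0<h\le\sigma^2/d$ and every $t_k=kh\le T$,
$$
\|Q_k-\Lambda\|_{\rm op}\preccurlyeq1/\langle t_k\rangle,\qquad|\mathcal A(Q_k-\Lambda)|_\infty\preccurlyeq\sqrt r/\langle t_k\rangle .
$$

*Proof.* Interpolate the factors linearly. On $[t_k,t_{k+1})$, the interpolated predictor $Q'$ solves (2.1) with the symmetric matrix
$$
G'=G_k\big(I-\tfrac12(t-t_k)G_k\big)^{-1}.
$$
Compare $Q'$ with the flow, using the words of the flow on $[0,T]$. The input of $Q'$ is $K'=K$ and
$$
N'=N-\mathcal N(\partial E)+\Xi,\qquad\Xi=(G'-G_k)-\mathcal T_n(Q'-Q_k).
$$
The function $\mathcal N(\partial E)$ is continuous and vanishes initially. Let $t_*\le T$ be the largest time up to which
$$
|||\mathcal N(\partial E)|||\le\varpi,\qquad\langle t\rangle\|\mathcal N(\partial E)\|_{\rm op}\le\varepsilon/4. \tag{4.6}
$$

Suppose that $t_k\le t_*$ and that the primed input is admissible before $t_k$. Then (2.15) and (4.6) give $\|G_k\|_{\rm op}\preccurlyeq1/\langle t_k\rangle$ and $\operatorname{tr}Q_k\lesssim1$. During the next step,
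$$
\|Q'-Q_k\|_*+\|G'-G_k\|_{\rm op}\preccurlyeq h/\langle t\rangle .
$$
The matrix $\mathcal T_n(H)$ equals $S(\mathcal AH)$ plus the mean of $\mathcal AH$ times $I$. Thus (3.2) and (3.5) yield
$$
|||\Xi|||\preccurlyeq\frac{\sqrt d\,h}{\langle t\rangle}\le\sigma\varpi,\qquad\|\Xi\|_{\rm op}\preccurlyeq\frac{dh}{\langle t\rangle}\le\frac{\sigma^2}{\langle t\rangle}.
$$
By induction on $k$, the primed input is admissible on $[0,t_*]$, with $\mathfrak d\le2\sigma/\sqrt d$. Lemma 4.1 makes both inequalities in (4.6) strict, so $t_*=T$. The conclusions follow from (2.15), Lemma 4.1 and Theorem 4.3. ∎

## 5. Effective Curvature and End-to-End Recovery

We return to the original units and to $r=\operatorname{rank}Q_\star$, and remain on the design event. Define
$$
R=\max_i|x_i|_2,\qquad y_{\max}=\max_iy_i,\qquad s(U)=\sqrt{2L_n(U)},
$$
and let $d_{\rm P}(V,U_\star)=\min_{O\in O(r)}\|V-U_\star O\|_F$. Since $\|S_0\|_{\rm op}\le1/2$, we have $1/2\le R^2\preccurlyeq d$ and $y_{\max}\ge\lambda_r/2$, and
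$$
\|\mathcal A(\Delta\Delta^\top)\|_n\le\sqrt2\,R\|\Delta\|_F^2. \tag{5.1}
$$
Corollary 3.3 gives $\|UU^\top-Q_\star\|_F\le s(U)$ for factors of every width.

### 5.1 Local convergence at width $r$

Call $\Delta\in\mathbb R^{d\times r}$ horizontal if $U_\star^\top\Delta$ is symmetric, and put $\xi=U_\star\Delta^\top+\Delta U_\star^\top$. The effective eigenvalues $\lambda_{\min}^{\rm eff}$ and $\lambda_{\max}^{\rm eff}$ of [1] are the extreme values of $\|\mathcal A\xi\|_n^2/\|\Delta\|_F^2$ over nonzero horizontal $\Delta$. The next proof follows the secant argument of [1], with Corollary 3.3 in place of full-space coercivity.

**Lemma 5.1 (Curvature and local rates).** We have
$$
3.8\lambda_r\le\lambda^{\rm eff}_{\min}\le\lambda^{\rm eff}_{\max}\le8y_{\max}.
$$
Suppose $d_{\rm P}(V_0,U_\star)\le\sqrt{\lambda_r}/(100R)$. Then gradient flow from $V_0$, and gradient descent from $V_0$ with $0<\eta\le1/(25y_{\max})$, satisfy
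$$
d_{\rm P}(V(t),U_\star)\le e^{-3\lambda_rt}d_{\rm P}(V_0,U_\star),\qquad d_{\rm P}(V_k,U_\star)\le(1-3\eta\lambda_r)^kd_{\rm P}(V_0,U_\star). \tag{5.2}
$$

*Proof.* For horizontal $\Delta$,
$$
\|\xi\|_F^2=2\|\Delta U_\star^\top\|_F^2+2\|U_\star^\top\Delta\|_F^2\ge2\lambda_r\|\Delta\|_F^2 .
$$
The quadratic form of $\xi$ vanishes on $\ker Q_\star$, so $\xi$ has at most $r$ negative eigenvalues. With $m=\|\mathcal A\xi\|_n$, Corollary 3.3 gives $m^2\ge3.8\lambda_r\|\Delta\|_F^2$. The upper bound follows from $|x_i^\top\xi x_i|\le2\sqrt{y_i}\,|\Delta^\top x_i|_2$.

Let $V$ lie in the stated ball, and rotate $U_\star$ to be closest to $V$. Then $\Delta=V-U_\star$ is horizontal. By (5.1), $\|\mathcal A(\Delta\Delta^\top)\|_n\le0.01m$. Hence
$$
\langle\nabla L_n(V),\Delta\rangle=\tfrac1n\big\langle\mathcal A(\xi+\Delta\Delta^\top),\mathcal A(\xi+2\Delta\Delta^\top)\big\rangle\ge0.97m^2 .
$$
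Also $|V^\top x_i|_2\le1.02\sqrt{y_{\max}}$. Cauchy–Schwarz therefore gives $\|\nabla L_n(V)\|_F^2\le8.5\,y_{\max}m^2$.

Keep the current rotation as a competitor at later times. Along the flow, the upper right derivative of $d_{\rm P}^2$ is at most $-1.94m^2\le-6\lambda_rd_{\rm P}^2$. A descent step reduces $d_{\rm P}^2$ by at least $1.6\eta m^2\ge6\eta\lambda_rd_{\rm P}^2$. The ball is thus invariant, and (5.2) follows. ∎

### 5.2 The final phase at width $d$

We use Lemma 5.4 of Tu et al. [16]. It states that, for every $V\in\mathbb R^{d\times r}$,
$$
d_{\rm P}(V,U_\star)^2\le\frac{\|VV^\top-Q_\star\|_F^2}{2(\sqrt2-1)\lambda_r}. \tag{5.3}
$$

**Lemma 5.2 (Truncation and gradient domination).** Let $U\in\mathbb R^{d\times d}$ satisfy $s=s(U)\le\lambda_r/(250R)$. Let $VV^\top$, with $V\in\mathbb R^{d\times r}$, be a best rank-$r$ approximation of $UU^\top$. Then
$$
d_{\rm P}(V,U_\star)\le\frac{2.2\,s}{\sqrt{\lambda_r}}\le\frac{\sqrt{\lambda_r}}{100R},\qquad\|\nabla L_n(U)\|_F^2\gtrsim\frac{s^3}{\sqrt r}.
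$$

*Proof.* Put $E=UU^\top-Q_\star$. Then $\|VV^\top-Q_\star\|_F\le2\|E\|_F\le2s$, so (5.3) gives the first claim.

After a right rotation, $U=[V,V_2]$. The quantity $\|V_2\|_F^2$ is the sum of the $d-r$ smallest eigenvalues of $UU^\top$. It is at most the trace of $UU^\top$ on $\ker Q_\star$, and hence at most $\|E\|_*\lesssim\sqrt r\,s$. Align $U_\star$ with $V$, and set $\Delta=V-U_\star$ and $X=[\Delta,V_2/2]$. Then
$$
XU^\top+UX^\top=E+\Delta\Delta^\top,\qquad\|X\|_F^2\lesssim\sqrt r\,s .
$$
By (5.1), $\|\mathcal A(\Delta\Delta^\top)\|_n\le s/2$. Thus $\langle\nabla L_n(U),X\rangle\ge s^2/2$, and Cauchy–Schwarz gives the second claim. ∎

**Corollary 5.3 (Convergence without truncation).** Suppose that $s\le\lambda_r/(250R)$ at time $t_1$. Along the width-$d$ flow,
$$
\frac1{s(t)}\ge\frac1{s(t_1)}+\frac{c_2(t-t_1)}{\sqrt r}\qquad(t\ge t_1)
$$
for a universal $c_2>0$, with $1/0=\infty$. The same holds for gradient descent, with $t=k\eta$, if $\eta\le\sigma^2/(4d\Gamma)$.

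*Proof.* For the flow, combine $\frac d{dt}L_n=-\|\nabla L_n\|_F^2$ with Lemma 5.2.

For descent, Corollary 3.3 gives $\|U\|_F^2\le\operatorname{tr}Q_\star+2s\le\Gamma$ on the sublevel set in question. On the ball $\|U\|_F\le2\sqrt\Gamma$, the gradient of $L_n$ has norm $\lesssim R^2\Gamma^{3/2}$ and the Hessian has norm $\lesssim R^2\Gamma$. Since $\eta R^2\Gamma\preccurlyeq\sigma^2$, each step stays in this ball and decreases $L_n$ by at least $\frac\eta2\|\nabla L_n\|_F^2$. Lemma 5.2 then gives $s_{k+1}^2\le s_k^2(1-2c_2\eta s_k/\sqrt r)$. This implies $1/s_{k+1}\ge1/s_k+c_2\eta/\sqrt r$. ∎

### 5.3 End-to-end recovery

**Theorem 5.4 (End-to-end recovery from an isotropic initialization).** There are universal constants $c$ and $C$ with the following property. Let $Q_\star\succeq0$ have rank $r$, let $0<\delta<1$, and fix $\alpha>0$ with $\Gamma=d\alpha^2\ge2\operatorname{tr}Q_\star$. Define $\ell$ by (1.1), and suppose that
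$$
n\ge dr\,\ell^C .
$$
Then all of the following hold on one event of probability at least $1-\delta$.

1. *Effective curvature.* $3.8\lambda_r\le\lambda^{\rm eff}_{\min}\le\lambda^{\rm eff}_{\max}\le8y_{\max}$.

2. *Global gradient flow.* The solution of $\dot U=-\nabla L_n(U)$, $U(0)=\alpha I_d$, satisfies
$$
\|U(t)U(t)^\top-Q_\star\|_F\le\sqrt{2L_n(U(t))}\le\frac{\ell^c\sqrt r}t\qquad\text{for all }t>0 .
$$
For $t\le n^2/(4\lambda_r)$, the error in operator norm is at most $\ell^c/t$.

3. *Global gradient descent.* For every $0<\eta\le1/(\ell^Cd\,\Gamma)$, the iterates started at $\alpha I_d$ satisfy the same bounds with $t=k\eta$.

4. *Observable entry into the local basin.* For both methods, the test
$$
\sqrt{2L_n(U)}\le\frac{\lambda_r(UU^\top)}{500R} \tag{5.4}
$$
is passed at every $t\ge\ell^c\sqrt{dr}/\lambda_r$. Whenever it is passed, any factor $V_0\in\mathbb R^{d\times r}$ of the rank-$r$ truncation of $UU^\top$ satisfies $d_{\rm P}(V_0,U_\star)\le\sqrt{\lambda_r}/(100R)$.

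5. *Rank-matched convergence.* From this $V_0$, gradient flow converges at rate $e^{-3\lambda_rt}$. Gradient descent with any $0<\eta\le1/(25y_{\max})$ converges at rate $(1-3\eta\lambda_r)^k$. Both rates are in the sense of (5.2).

6. *Predictor recovery.* Along the trajectories in item 5, $\|VV^\top-Q_\star\|_F\le3\sqrt{\lambda_1}\,d_{\rm P}(V,U_\star)$.

*Proof.* Take $C=2C_0+2$. Then (2.2) holds even if $r$ is doubled, and the step size in item 3 satisfies $h=4\Gamma\eta\le\sigma^2/d$. Work on the events of Lemmas 3.1 and 4.2. Item 1 is part of Lemma 5.1.

Undo the normalization in Theorem 4.3, (2.15) and Proposition 4.4. For $t\le n^2/(4\lambda_r)$, both methods satisfy
$$
\|Q-Q_\star\|_{\rm op}\preccurlyeq\frac\Gamma{1+4\Gamma t}\le\frac1t,\qquad s\preccurlyeq\frac{\sqrt r}t .
$$
At the end of this interval, or at the last iterate within it, $s\preccurlyeq\sqrt r\lambda_r/n^2$. In particular $s\le\lambda_r/(250R)$. Corollary 5.3 extends the bound $s\preccurlyeq\sqrt r/t$ to all later times. This proves items 2 and 3.

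By Weyl's inequality, $|\lambda_r(UU^\top)-\lambda_r|\le s$. Thus (5.4) holds whenever $s\le\lambda_r/(1000R)$. Since $R\preccurlyeq\sqrt d$, this is the case at the stated times. Conversely, (5.4) implies $s\le\lambda_r/(250R)$, so Lemma 5.2 completes item 4.

Item 5 now follows from Lemma 5.1. Item 6 follows from $VV^\top-Q_\star=\xi+\Delta\Delta^\top$ and $\|\Delta\|_F\le\sqrt{\lambda_1}$. ∎

**Remark 5.5 (Choosing the parameters from the data).** Let $\bar y$ be the mean label, and let $\Gamma$ be the smallest integer power of two that is at least $4\bar y$. When $\|S_0\|_{\rm op}\le1/2$, this choice lies in $[2\operatorname{tr}Q_\star,16\operatorname{tr}Q_\star)$. That interval contains three powers of two, so the theorem applies with failure probability $3\delta$. Since $\Gamma/\lambda_r\le16r\kappa$, the sample condition holds for
$$
n\ge C'dr\log^{C}(2d\kappa/\delta)
$$
with a universal $C'$. Under that condition, the step $\eta=1/(n\Gamma)$ is always allowed in item 3. The global phase therefore needs no information about $Q_\star$, and the optional truncation needs only $r$.

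**Remark 5.6 (Sharpness).** If $n<dr-r(r-1)/2$, then $\mathcal A$ has a kernel on the tangent space and item 1 fails. The sample size is thus optimal up to the factor $\ell^C$. The full-space estimate $\|\mathcal T_n-\mathbb E\mathcal T_n\|_{\rm op}<1$ in the theorem of [1] cannot be retained, because $\mathcal T_n$ is singular when $n<d(d+1)/2$.

## 6. Conclusion

Ordinary training of a positive quadratic network recovers a rank-$r$ target from $dr\operatorname{polylog}(d\kappa/\delta)$ Gaussian samples. Starting from a multiple of the identity, the predictor error is bounded by a multiple of $1/t$ at all times. Truncation at an observable time turns this rate into an exponential one.

Two facts drive the proof. In triangular coordinates, the noncommuting predictor flow is a forced commuting flow coupled to a damped triangular equation. This system responds to perturbations with only logarithmic loss, even while weak target directions are growing, so the trajectory depends weakly on any one sample or direction.

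It remains open to remove the logarithmic factors, and to prove the same global guarantee for a randomly initialized factor of width comparable to $r$.

## References

1. P. Cheng. Quotient dynamics, effective curvature, and implicit bias in positive quadratic networks. arXiv:2607.25624, 2026.
2. Y. Li, C. Ma, Y. Chen, Y. Chi. Nonconvex matrix factorization from rank-one measurements. arXiv:1802.06286.
3. Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. arXiv:1712.09203.
4. Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. arXiv:1803.07726.
5. D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
6. S. Sarao Mannelli, E. Vanden-Eijnden, L. Zdeborová. Optimization and generalization of shallow neural networks with quadratic activation functions. arXiv:2006.15459.
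7. S. Martin, F. Bach, G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. arXiv:2311.03794.
8. S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
9. A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.
10. Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.
11. M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. *Information and Inference*, 2016.
12. C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
13. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.
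14. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
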